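# Spherical Quadrature with 0.502t² Nodes and Almost All Weights Equal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, for all sufficiently large $t$, the two-sphere has an exact positive quadrature rule of degree $t$ with at most $0.502t^2$ nodes in which all but $O(t^{3/2}\sqrt{\log t})$ weights are equal. The number of nodes is within $0.4\%$ of the size $t^2/2$ conjectured by Hardin and Sloane for spherical $t$-designs. The rules persist under small perturbations of the moments, and rules with this stability and $o(t^2)$ exceptional weights need at least $(1/2-o(1))t^2$ nodes. The exceptional weights may be very small, so the Hardin–Sloane conjecture itself is not proved.

**Keywords:** spherical design, positive quadrature, Blaschke product, Hermite interpolation

**AMS subject classifications:** 65D32, 41A55, 05B30

## 1 Introduction

The subject of this paper is the nonlinear system

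$$\sum_{i=1}^N w_if(\mathbf x_i)=I(f):=\int_{\mathbb S^2}f\,d\omega\qquad\text{for all } f\in\mathbb P_t, \tag{1}$$

where $\mathbf x_i\in\mathbb S^2$, $w_i>0$, and $\mathbb P_t$ is the space of real spherical polynomials of degree at most $t$. A solution is called a positive rule of degree $t$. If all its weights are equal, its nodes form a spherical $t$-design [7].

System (1) has $(t+1)^2$ equations. A node supplies two unknowns and a free weight supplies a third. One therefore expects to need about $t^2/2$ nodes with equal weights and about $t^2/3$ with free weights. Hardin and Sloane [9] conjectured that designs with $(1/2+o(1))t^2$ nodes exist, and Womersley [12] computed such designs for $t\le180$.

Chen, Du and Zhou [2] studied the passage from free to equal weights. They introduced spherical $t_\epsilon$-designs, whose weights lie within a factor $1-\epsilon$ of $4\pi/N$, and computed them by nonsmooth least squares; see also [15]. In their experiments the number of nodes grows as $\epsilon$ decreases. This raises the question of how much freedom in the weights is needed near the Hardin–Sloane size. We measure that freedom by the number of weights that differ from a common value.

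The known existence theorems for equal weights stay well above $t^2/2$. Bondarenko, Radchenko and Viazovska [1] obtained the order $t^2$. Designs with $(t+1)^2$ nodes were verified for $t\le100$ in [3], following [4]; see also [17]. Xu and Xu [13] obtained $54t^2$ nodes for every $t$. The smallest constant we know of in the literature is that of [16], which gives designs with $(4/(\pi\sqrt3)+o(1))t^2\approx0.735t^2$ nodes. Rules with unrestricted positive weights can be smaller: the Gauss product rule has about $t^2/2$ nodes, and the rules of [5] have about $13t^2/32$.

Our main result, Theorem 8, gives for every sufficiently large $t$ a solution of (1) with

$$N\le0.502\,t^2,\qquad w_1=\cdots=w_{N-E},\qquad E=O\big(t^{3/2}\sqrt{\log t}\big). \tag{2}$$

The $E$ exceptional weights supply only $o(t^2)$ unknowns. Thus (2) has the same leading parameter count as the design problem, and the number of equations exceeds $99.6\%$ of the number of unknowns.

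The result falls short of the Hardin–Sloane conjecture in two respects. The constant is $0.502$ rather than $1/2$, and there are exceptional weights. Some of them may be very small, so we do not claim that the rules are $t_\epsilon$-designs for a fixed $\epsilon$. We also give no numerical threshold for $t$.

The proof has two parts.

**Rows of different densities:**

In the plane, points of equal weight on parallel rows can integrate band-limited functions exactly, however the rows are shifted along themselves. Such configurations appear in physics as stacked-slider phases [14]. We give the rows different densities, matched to the chords of the frequency disc. For suitable shifts, the gradients at the points then determine a band-limited function with very little redundancy. The rows are placed by a finite case of Clark's formula [6]. The rank is obtained by isolating an extreme coefficient of a determinant, in the spirit of the degeneration arguments for Hermite interpolation in [8, 10].

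**Smoothing and correction:**

We carry the planar configuration to the sphere using area-preserving charts and smoothed indicator functions. This gives an error of size $\exp(-c\sqrt{t\log t})$ and a Jacobian with few small singular values. Moving the nodes removes most of the error, and a few added nodes remove the rest. As in [1], the final existence argument is topological.

Section 2 treats the planar configuration. Section 3 contains the construction on the sphere, the main theorem and the corresponding lower bound.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_\infty$, $\|\cdot\|_2$ for the uniform and $L_2$ norms. The letters $c,C$ denote positive constants independent of $t$.

## 2 A row pattern in the plane

Let $s(\tau)=\sqrt{1-\tau^2}$ for $|\tau|\le1$ and $s(\tau)=0$ otherwise.

**Definition 1.** *A row pattern of density $a$ consists of an integer $P\ge1$, distinct points $z_1,\dots,z_m$ on the unit circle, numbers $\alpha_i>1$ and closed intervals $J_i$ of length $|J_i|<\alpha_i$, such that*

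$$\sum_{i=1}^m\alpha_i=aP,\qquad \sum_{i=1}^m\alpha_iz_i^l=0\quad\text{for integers }0<|l|<P, \tag{3}$$

*and*

$$\#\{i\mid \xi\in J_i\}\ge P\,s(\xi)\quad\text{for all }\xi\in[-1,1]. \tag{4}$$

The point $z_i$ will determine the heights of the rows of type $i$, and $\alpha_i$ will determine the density of points on them. Condition (3) gives exactness and condition (4) gives the rank. Integrating (4) shows that necessarily $a>\pi/2$.

**Lemma 2.** *There is a row pattern of density $a=1.577<0.502\pi$.*

*Proof.* For $0\le\tau\le5/4$, set

$$\ell(\tau)=s(\tau)+s(5/4-\tau),\qquad L(\tau)=\max\{1,\ell(\tau)\},\qquad \bar a=\int_0^{5/4}L(\tau)\,d\tau .$$

The function $\ell$ is symmetric about $5/8$ and has integral $\pi/2$. On $[0,1/4]$ we have $0\le1-\ell(\tau)\le0.51\tau^2$. On $[1/4,1]$ it is concave, with minimum $s(1/4)>0.968$ and maximum $\sqrt{39}/4<\pi/2$. Moreover $\ell(0.251)>1$. Hence

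$$\max L<\frac\pi2\le\bar a\le\frac\pi2+\frac{1.02}{192}+0.002\cdot0.032<1.5762. \tag{5}$$

Let $\tau(\theta)$, $0\le\theta\le2\pi$, be the inverse of $\theta(\tau)=(2\pi/\bar a)\int_0^\tau L$, and put

$$\beta(\theta)=2\pi\tau'(\theta)=\frac{\bar a}{L(\tau(\theta))}.$$

This function is continuous and periodic, with mean $5/4$. By (5), $\beta>1$.

Consider a finite Blaschke product and its derivative on the circle,

$$B(z)=z^P\prod_k\frac{z-b_k}{1-\bar b_kz},\qquad |B'(e^{i\theta})|=P+\sum_k\frac{1-|b_k|^2}{|e^{i\theta}-b_k|^2}.$$

Take $\lfloor P/4\rfloor$ zeros $b_k$ of modulus $r<1$, with arguments at equally spaced quantiles of the density $\beta-1$. As $P\to\infty$, the function $|B'|/P-1$ converges uniformly to the Poisson integral of $\beta-1$ at radius $r$. If $r$ tends to $1$ slowly enough with $P$, it follows that

$$|B'(e^{i\theta})|/P\to\beta(\theta)\quad\text{uniformly.} \tag{6}$$

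Let $z_i=e^{i\theta_i}$, $0\le\theta_i<2\pi$, be the $m=\deg B$ solutions of $B(z)=1$, and let $\tau_i=\tau(\theta_i)$. The argument of $B(e^{i\theta})$ increases with derivative $|B'(e^{i\theta})|$. So the $z_i$ are distinct, and (6) gives

$$\#\{i\mid\tau_i\le\tau\}=P\tau+o(P)\quad\text{uniformly for }0\le\tau\le5/4. \tag{7}$$

Comparing residues and the values at $0$ and $\infty$, we obtain

$$\frac{1+B(z)}{1-B(z)}=\sum_{i=1}^m\frac1{|B'(z_i)|}\,\frac{z_i+z}{z_i-z}.$$

The left side is $1+O(z^P)$ at the origin. Therefore the numbers $\alpha_i=aP/|B'(z_i)|$ satisfy (3).

Put $\gamma=10^{-4}$ and

$$J_i=[-s(5/4-\tau_i)-\gamma,\ s(\tau_i)+\gamma].$$

By (5) and (6), for large $P$,

$$\alpha_i=(a/\bar a)L(\tau_i)+o(1)>L(\tau_i)+2\gamma\ge\max\{1,|J_i|\}.$$

It remains to check (4). If $|\xi|\le\gamma$, all $m\ge P$ intervals contain $\xi$. If $\gamma\le\xi\le1$, then $\xi\in J_i$ whenever $\tau_i\le s(\xi-\gamma)$. By (7), there are $Ps(\xi-\gamma)+o(P)$ such indices. Concavity gives $s(\xi-\gamma)-s(\xi)\ge1-s(\gamma)>0$, so (4) holds on this range for large $P$. For negative $\xi$, apply the same argument to $5/4-\tau_i$. □

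We fix this pattern from now on. Let $K$ be a large integer and $T=PK$. The *rows* are the $mK$ lines $x_2=v_j$, where $v_j\in[-\pi,\pi)$ and $e^{iKv_j}\in\{z_1,\dots,z_m\}$. Row $j$ has type $i$ if $e^{iKv_j}=z_i$.

For each type, let $M_i=\lfloor\alpha_iT\rfloor$. Choose a set $H_i$ of $M_i$ consecutive elements of $\mathbb Z+\frac12$ containing $(\mathbb Z+\frac12)\cap TJ_i$. This is possible for large $K$ because $|J_i|<\alpha_i$. We write $\alpha_j,M_j,H_j$ for the data belonging to the type of row $j$. Define

$$r(\mu)=\#\{j\mid\mu\in H_j\},\qquad \Omega=\{(\mu,k)\in(\mathbb Z+\tfrac12)\times\mathbb Z\mid -r(\mu)\le k<r(\mu)\}.$$

By (4), $r(\mu)\ge\sqrt{T^2-\mu^2}$ for $|\mu|\le T$. Consequently

$$\Omega\supset\{\xi\in(\mathbb Z+\tfrac12)\times\mathbb Z\mid\|\xi\|<T\},\qquad D:=|\Omega|=2\sum_jM_j=O(T^2). \tag{8}$$

Given shifts $\sigma_j\in[-\pi,\pi)$, consider the points

$$x_{j,l}=\Big(\sigma_j+\frac{2\pi l}{\alpha_jT},\ v_j\Big),\qquad l\in\mathbb Z. \tag{9}$$

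Let $A(\sigma)$ be the $D\times D$ matrix with entries $\xi_\kappa e^{i\xi\cdot x_{j,l}}$. Its columns are indexed by $\xi\in\Omega$, and its rows by $(j,l,\kappa)$ with $0\le l<M_j$ and $\kappa=1,2$. Up to a factor $i$, it maps the coefficients of an exponential sum with frequencies in $\Omega$ to its gradients at these points.

**Lemma 3.** *For all large $K$ there are shifts $\sigma$ such that, for every $0<\eta<1$, at most $5D\log T/\log(1/\eta)$ singular values of $A(\sigma)$ are smaller than $\eta$.*

*Proof.* Expand $\det A(\sigma)$ by Laplace's formula along the blocks indexed by $j$. The terms correspond to partitions of $\Omega$ into sets $S_j$ with $|S_j|=2M_j$. Such a term depends on $\sigma$ through the factor

$$\exp\Big(i\sum_jk_j\sigma_j\Big),\qquad k_j=\sum_{(\mu,k)\in S_j}\mu\in\mathbb Z.$$

Within one block, the columns with a given $\mu$ span a space of dimension at most two. Thus, in a nonzero term, each $\mu$ occurs at most twice in each $S_j$.

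We compute the Fourier coefficient of $\det A$ at $k_j=2\sum_{\mu\in H_j}\mu$. We claim that, in every nonzero term contributing to it, each $\mu\in H_j$ occurs exactly twice in $S_j$.

Order the blocks so that $\max H_j$ is nonincreasing, and suppose that the claim holds for $S_1,\dots,S_{j-1}$. Among the remaining columns, $\mu$ occurs $2\#\{j'\ge j\mid\mu\in H_{j'}\}$ times. In particular, all remaining values satisfy $\mu\le\max H_j$. Among the choices of $2M_j$ such values with multiplicity at most two, the sum is largest exactly when $H_j$ is taken twice. This proves the claim by induction.

The Fourier coefficient therefore equals $\det A'$, where $A'$ is obtained from $A(0)$ by setting to zero the entries of block $j$ with $\mu\notin H_j$. We can factor $A'=VY$, using intermediate indices $(j,\mu,\kappa)$ with $\mu\in H_j$. After permutations, both factors are block diagonal:

- For each $j$, the matrix $V$ has two copies of $V_j=(e^{2\pi i\mu l/(\alpha_jT)})_{0\le l<M_j,\ \mu\in H_j}$.
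- For each $\mu$ with $r(\mu)>0$, the matrix $Y$ has a block $Y_\mu$. Its rows are $(\mu e^{ikv_j})_k$ and $(ke^{ikv_j})_k$, where $-r(\mu)\le k<r(\mu)$ and $j$ runs over the indices with $\mu\in H_j$.

Write $M=M_j$ and $q=\alpha_jT\in[M,M+1)$. Concavity of the sine gives $\sin(\pi d/q)\ge(M/q)\sin(\pi d/M)$ for $0<d<M$. Comparison with the discrete Fourier matrix yields

$$|\det V_j|=\prod_{d=1}^{M-1}\Big(2\sin\frac{\pi d}q\Big)^{M-d}\ge M^{M/2}\Big(\frac Mq\Big)^{M(M-1)/2}\ge\Big(\frac Me\Big)^{M/2}\ge1.$$

The numbers $e^{iv_j}$ with $\mu\in H_j$ are the roots of $p(z)=\prod_{i:\,\mu\in H_i}(z^K-z_i)$. At each root, $|p'|$ is $K$ times a product of distances between the fixed points $z_i$. Hence $|p'|\ge1$ there for large $K$. The confluent Vandermonde formula gives

$$|\det Y_\mu|=|\mu|^{r(\mu)}\prod_{p(z)=0}|p'(z)|^2\ge2^{-r(\mu)}.$$

It follows that $|\det A'|\ge2^{-D/2}$. A Fourier coefficient is bounded by the maximum modulus, so $|\det A(\sigma)|\ge2^{-D/2}$ for some $\sigma$.

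The entries of $A(\sigma)$ are $O(T)$, so $\|A(\sigma)\|\le T^4$ for large $K$. If $d$ singular values are below $\eta$, then $2^{-D/2}\le\eta^dT^{4D}$. This gives the stated bound. □

## 3 A smoothed row construction on the sphere

Fix $0<\rho<1$ with

$$a(1+2\rho)^2<0.502\pi. \tag{10}$$

Given a large degree $t$, set

$$n=\sqrt{t\log t},\qquad K=\lceil(1+2\rho)t/P\rceil,\qquad T=PK,\qquad w=\frac{4\pi^2}{aT^2}.$$

We call a quantity *negligible* if its modulus is at most $e^{-cn}$ for large $t$, uniformly in the shifts and in $f\in\mathbb P_t$ with $\|f\|_\infty\le1$. A negligible quantity times a fixed power of $t$ is negligible.

Let $U_r$ be the open disc of radius $r$ about the origin of $\mathbb R^2$. The map

$$\Phi(x)=\Big(\sqrt{1-x_2^2}\cos x_1,\ \sqrt{1-x_2^2}\sin x_1,\ x_2\Big)$$

preserves area, and $\Phi'(0)$ is an isometry. Fix $0<h<1/4$ so small that $\Phi$ is bi-Lipschitz on $U_h$ and $\|\Phi'(z)\|\le1+\rho$ for complex $z$ with $\|z\|<2h$.

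Take a fixed cubic grid in $\mathbb R^3$, and let $C_p$ be the finitely many closed cubes that meet $\mathbb S^2$. Let $\Phi_p$ be $\Phi$ followed by a rotation such that $\Phi_p(0)\in C_p$. We choose the grid so fine that $C_p$ has positive distance from $\mathbb S^2\setminus\Phi_p(U_{h/4})$. We also fix $\zeta\in C_c^\infty(U_h)$ with $0\le\zeta\le1$ and $\zeta=1$ on $U_{h/2}$.

We smooth indicator functions in $\mathbb R^d$ by convolution with the Gaussian

$$\big(t^2/(\pi n)\big)^{d/2}\exp(-t^2\|x\|^2/n).$$

Let $\psi_p$ be the smoothed indicator of $C_p$. Let $\chi_+$ be the smoothed indicator of $[0,\infty)\subset\mathbb R$, and let $\chi_-=1-\chi_+$. Each of these functions $\psi$ is entire, takes values in $[0,1]$ at real points, and satisfies

$$|\psi(z)|\le\exp(t^2\|\operatorname{Im}z\|^2/n)\,\psi(\operatorname{Re}z). \tag{11}$$

At real points farther than $n/t$ from the boundary of the set, $\psi$ differs negligibly from the indicator and its gradient is negligible. Also, $1-\sum_p\psi_p$ is negligible on $\mathbb S^2$.

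For $f\in\mathbb P_t$, define

$$G_pf=\zeta\cdot\big((\psi_pf)\circ\Phi_p\big)\in C_c^\infty(U_h).$$

The next lemma says that this function has almost no frequencies outside the disc of radius $T$.

**Lemma 4.** *Let $f\in\mathbb P_t$ with $\|f\|_\infty\le1$. Let $F(x)$ be $G_pf(x)$ or $\chi_\pm(x_1-\sigma)G_pf(x)$, where $\sigma\in\mathbb R$. For large $t$, every line $x(r)=x_0+re$ with $\|e\|=1$, and every real $\omega$ with $|\omega|\ge T$,*

$$\Big|\int_{\mathbb R}F(x(r))e^{-i\omega r}\,dr\Big|\le Ce^{-cn}(t/|\omega|)^4. \tag{12}$$

*Proof.* A point $Z\in\mathbb C^3$ with $Z_1^2+Z_2^2+Z_3^2=1$ can be written as $e_1\cos(iu)+e_2\sin(iu)$, where $e_1,e_2$ are real orthonormal vectors and $\sinh u=\|\operatorname{Im}Z\|$. On the great circle through $e_1$ and $e_2$, the function $f$ is a trigonometric polynomial of degree at most $t$. Hence $|f(Z)|\le e^{tu}\le e^{t\|\operatorname{Im}Z\|}$.

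For $x\in U_h$ and small real $y$, we therefore have

$$\|\operatorname{Im}\Phi_p(x+iy)\|\le(1+\rho)\|y\|,\qquad |f(\Phi_p(x+iy))|\le e^{(1+\rho)t\|y\|}. \tag{13}$$

Fix $\vartheta\in C_c^\infty(U_{h/2})$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $U_{h/4}$. Deform the path of integration to

$$r-i\operatorname{sign}(\omega)\,y(r),\qquad y(r)=\frac{\rho n}{10t}\,\vartheta(x(r)).$$

The path moves only where $\zeta=1$, so Cauchy's theorem applies. By (11) and (13), the new integrand has modulus at most

$$\exp\big((1+\rho)ty+5t^2y^2/n-|\omega|y\big)\,\psi_p(\operatorname{Re}\Phi_p)\le e^{-\rho ty/2}\,\psi_p(\operatorname{Re}\Phi_p),$$

where $\Phi_p$ is evaluated on the deformed path. Where $\vartheta=1$, the first factor on the right is $e^{-\rho^2n/20}$. Elsewhere in $U_h$, the point $\operatorname{Re}\Phi_p$ stays a fixed distance from $C_p$, so the second factor is negligible. The integral is thus negligible, uniformly in $\omega$.

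Cauchy's estimates on discs of radius $1/t$, together with (11) and (13), show that the derivatives of $F$ of order eight are $O(t^8)$. Integration by parts therefore bounds the integral by $C(t/|\omega|)^8$. The geometric mean of the two bounds is (12). □

**Smoothed Row Construction**

**Step 1: Choose the shifts.** Take $\sigma$ as in Lemma 3. With the notation of (9), let $x_{j,l}^+=x_{j,l}$ and $x_{j,l}^-=x_{j,l}-(2\pi,0)$ for $l\in\mathbb Z$.

**Step 2: Place the rows.** For each $p$ and each $x=x_{j,l}^\pm\in U_h$, place a node at $\Phi_p(x)$ with weight

$$w\,\zeta(x)\,\psi_p(\Phi_p(x))\,\chi_\pm(x_1-\sigma_j). \tag{14}$$

Call it a *seam node* if $|x_1-\sigma_j|\le n/t$, or if $\Phi_p(x)$ lies within $n/t$ of a plane of the cubic grid.

**Step 3: Round the weights.** Keep the seam nodes of positive weight unchanged. Any other node with $\Phi_p(x)\in C_p$ and $\pm(x_1-\sigma_j)>0$ is called *regular* and receives the weight $w$. Delete all remaining nodes. Denote the resulting rule by $Q$.

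**Step 4: Correct the rule.** Move the regular nodes, rescale the weights and add a few nodes, as in Lemma 7 below.

We first examine the accuracy and the size of $Q$.

**Proposition 5.** *The error $Q(f)-I(f)$ is negligible. There are $O(nt)$ seam nodes and $aT^2/\pi+O(nt)$ regular nodes. The regular nodes have mutual distances at least $c/t$.*

*Proof.* For fixed $p$ and a fixed sign, the nodes in Step 2 are $c/t$-separated. So there are $O(t^2)$ nodes altogether. Step 3 changes each weight negligibly, and it suffices to estimate the error with the weights (14).

Write $\approx$ for equality up to a negligible term, and set $g(v)=\int G_pf(x_1,v)\,dx_1$. Apply Poisson summation on row $j$, once for each sign. The nonzero frequencies are multiples of $\alpha_jT>T$. Lemma 4 and the identity $\chi_++\chi_-=1$ give

$$\sum_\pm\sum_{l}\chi_\pm\big((x_{j,l}^\pm)_1-\sigma_j\big)\,G_pf(x_{j,l}^\pm)\approx\frac{\alpha_jT}{2\pi}\,g(v_j).$$

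Poisson summation across the rows gives

$$\sum_j\alpha_jg(v_j)=\frac K{2\pi}\sum_{l\in\mathbb Z}\hat g(lK)\sum_{i=1}^m\alpha_iz_i^l,\qquad \hat g(\omega)=\int g(v)e^{-i\omega v}dv.$$

The terms with $0<|l|<P$ vanish by (3). The terms with $|l|\ge P$ have a negligible sum by Lemma 4. Chart $p$ therefore contributes, up to a negligible term,

$$w\,\frac T{2\pi}\,\frac K{2\pi}\,aP\int_{\mathbb R^2}G_pf=\int_{\mathbb R^2}G_pf\approx I(\psi_pf).$$

Summing over $p$ proves the first assertion.

There are $O(t)$ rows, each with $O(n)$ points satisfying $|x_1-\sigma_j|\le n/t$. A slab of thickness $O(n/t)$ meets the sphere in area $O(n/t)$, so by separation it contains $O(nt)$ nodes. This bounds the number of seam nodes. Their weights are at most $w$, and $Q(1)\approx4\pi$. Hence the number of regular nodes is $4\pi/w+O(nt)=aT^2/\pi+O(nt)$.

Regular nodes from different charts lie in different cubes, away from the grid planes. Within a chart, the rows are $c/t$ apart. On one row, regular nodes of opposite signs lie on opposite sides of $\sigma_j$, farther than $n/t$ from it. These facts give the separation. □

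Next we transfer the rank estimate of Lemma 3 to the sphere. Here $\nabla f$ denotes the tangential gradient.

**Proposition 6.** *There is $c_1>0$ such that, with $\delta=e^{-c_1n}$ and $t$ large,*

$$|Q(f)-I(f)|\le\delta^{10}\|f\|_\infty\quad\text{for all }f\in\mathbb P_t, \tag{15}$$

*and there is a subspace $W\subset\mathbb P_t$ of codimension $O(nt)$ with*

$$\Gamma(f):=\max_{\mathbf x\ \mathrm{regular}}\|\nabla f(\mathbf x)\|\ge\delta\|f\|_\infty\quad\text{for all }f\in W. \tag{16}$$

*Proof.* Inequality (15) holds for every sufficiently small $c_1$ by Proposition 5.

On $[-\pi,\pi]^2$, expand $G_pf$ in the orthogonal basis $e^{i\xi\cdot x}$, $\xi\in(\mathbb Z+\frac12)\times\mathbb Z$. Let $b_p(f)\in\mathbb C^D$ be the vector of its coefficients with $\xi\in\Omega$. By (8), every other frequency has $\|\xi\|\ge T$. Integrating (12) over lines parallel to $\xi$ bounds its coefficient by $Ce^{-cn}(t/\|\xi\|)^4$. Thus the part of the series outside $\Omega$ is negligible, together with its gradient.

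Reduce the points $x_{j,l}$, $0\le l<M_j$, modulo $(2\pi,0)$ to the square $[-\pi,\pi)^2$. This changes the gradient of the series only by a sign. Each point becomes either $x_{j,l}^+$ with first coordinate at least $\sigma_j$, or $x_{j,l}^-$ with first coordinate less than $\sigma_j$. Call these the sample points.

Let $W$ consist of those $f\in\mathbb P_t$ that satisfy the following conditions for every $p$:

- The gradient of $G_pf$ vanishes at each sample point that gives a seam node in chart $p$.
- The vector $b_p(f)$ is orthogonal to the right singular vectors of $A(\sigma)$ with singular values below $\delta^{1/2}$.

By Proposition 5 and Lemma 3, the number of real linear conditions is

$$O(nt)+O(t^2\log t/n)=O(nt).$$

Let $f\in W$ with $\|f\|_\infty=1$. At a sample point outside $U_h$, or at one that gives a seam node, $\nabla G_pf=0$. Any other sample point $x$ has one of two properties. Either $\Phi_p(x)$ is farther than $n/t$ from $C_p$, in which case $\nabla G_pf(x)$ is negligible, or $\Phi_p(x)$ is regular, in which case $\|\nabla G_pf(x)\|$ is at most $2\Gamma(f)$ plus a negligible term.

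The bounds on these negligible terms do not depend on $c_1$. We may therefore choose $c_1$ so that all of them are at most $\delta^{10}$. Then

$$\delta^{1/2}\|b_p(f)\|\le\|A(\sigma)b_p(f)\|\le C\sqrt D\,\big(\Gamma(f)+\delta^{10}\big),$$

and hence

$$\|G_pf\|_\infty\le\sqrt D\,\|b_p(f)\|+\delta^{10}\le Ct^2\delta^{-1/2}\big(\Gamma(f)+\delta^{10}\big).$$

Up to negligible terms, $f=\sum_p\psi_pf$ on the sphere and $\|\psi_pf\|_\infty\le\|G_pf\|_\infty$. We conclude that

$$1\le Ct^2\delta^{-1/2}\big(\Gamma(f)+\delta^{10}\big).$$

Since $t^2\delta^{1/2}\to0$, this gives (16) for large $t$. □

We now carry out Step 4. We use Tchakaloff's theorem [11] in the following standard form. Let $V$ be a $b$-dimensional space of continuous real functions on a compact set, containing the constants. Then every finite positive measure agrees on $V$ with a positive rule having at most $b$ nodes.

We also use two standard estimates for $f\in\mathbb P_t$. First, $\|f\|_2/4\le\|f\|_\infty\le t\|f\|_2$. Second, Bernstein's inequality bounds the second derivative of $f$ along a great circle by $t^2\|f\|_\infty$.

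**Lemma 7.** *Let $t$ be large, and let $\Lambda$ be a linear functional on $\mathbb P_t$ with $|\Lambda(f)-I(f)|\le\delta^{10}\|f\|_\infty$. Then $\Lambda$ is represented exactly by a positive rule obtained from $Q$ by multiplying all weights by $1-\delta^7$, moving each regular node by at most $\delta^4$, and adding $O(nt)$ nodes. The added nodes do not depend on $\Lambda$.*

*Proof.* Let $\mathbf x_i$ be the regular nodes. Define $\mathcal Jf=(\nabla f(\mathbf x_i))_i$ on $\mathbb P_t$, equipped with the $L_2$ inner product. Let $V_1$ be spanned by the eigenvectors of $\mathcal J^*\mathcal J$ with eigenvalues below $(\delta/4)^2$, and let $V_2=V_1^\perp$. The space $V_1$ contains the constants. By (16), $V_1\cap W=\{0\}$, so $b:=\dim V_1=O(nt)$.

We first construct a small rule that is exact on $V_1$ and whose weights can be varied. Choose $\mathbf y_1,\dots,\mathbf y_b\in\mathbb S^2$ maximizing the modulus of the evaluation determinant of a basis of $V_1$. The associated Lagrange basis $\ell_1,\dots,\ell_b$ satisfies $\|\ell_k\|_\infty\le1$.

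The reproducing kernel $\mathcal K$ of $V_1$ is bounded by $t^2$. Hence $1-\delta\sum_k\mathcal K(\mathbf y_k,\cdot)$ is a positive density for large $t$. Apply Tchakaloff's theorem to this density and add the nodes $\mathbf y_k$ with weights $\delta$. We obtain a positive rule $S$ with at most $2b$ nodes such that

$$S(f)=I(f)\quad\text{for all }f\in V_1.$$

In particular, its total weight is $4\pi$.

Put $\lambda=\delta^7$ and consider the compact convex set

$$\mathcal B=\{g=g_1+g_2\mid g_1\in V_1,\ g_2\in V_2,\ \|g_1\|_2\le\delta^9,\ \|g_2\|_2\le\delta^6\}.$$

For $g\in\mathcal B$, define

$$u=\frac{\mathcal J(\mathcal J^*\mathcal J|_{V_2})^{-1}g_2}{(1-\lambda)w},\qquad e_k=\langle g_1,\ell_k\rangle.$$

Then $\|u\|\le8\delta^5/w\le\delta^4$ and $|e_k|\le4\delta^9$. Moreover,

$$(1-\lambda)w\langle u,\mathcal Jf\rangle=\langle g_2,f\rangle\quad(f\in\mathbb P_t),\qquad \sum_ke_kf(\mathbf y_k)=\langle g_1,f\rangle\quad(f\in V_1). \tag{17}$$

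Let $Q_u$ be the rule obtained from $Q$ by moving each $\mathbf x_i$ to $\exp_{\mathbf x_i}(u_i)$. Set

$$Q^g(f)=(1-\lambda)Q_u(f)+\lambda S(f)+\sum_ke_kf(\mathbf y_k).$$

All weights of $Q^g$ are positive, because $|e_k|<\lambda\delta$.

Define $R(g)\in\mathbb P_t$ by $Q^g(f)-\Lambda(f)=\langle g+R(g),f\rangle$. The map $R$ is continuous. By (17), $\langle R(g),f\rangle=R_1(f)+R_2(f)$, where

$$R_1(f)=(1-\lambda)\big(Q_u(f)-w\langle u,\mathcal Jf\rangle-I(f)\big)+I(f)-\Lambda(f),$$

$$R_2(f)=\lambda\big(S(f)-I(f)\big)+\sum_ke_kf(\mathbf y_k)-\langle g_1,f\rangle.$$

Taylor's formula, Bernstein's inequality and (15) give

$$|R_1(f)|\le\big(2\delta^{10}+\tfrac12wt^2\|u\|^2\big)\|f\|_\infty\le Ct^5\delta^{10}\|f\|_2.$$

The functional $R_2$ vanishes on $V_1$. For general $f$, it satisfies $|R_2(f)|\le Ct\delta^7\|f\|_2$.

Therefore the $V_1$ component of $R(g)$ has norm at most $Ct^5\delta^{10}\le\delta^9$, and the $V_2$ component has norm at most $\delta^6$. So $-R$ maps $\mathcal B$ into itself. By Brouwer's theorem, $g+R(g)=0$ for some $g\in\mathcal B$. For this $g$, we have $Q^g=\Lambda$ on $\mathbb P_t$. □

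Let $\mathcal R_t(N,E)$ be the set of functionals $f\mapsto\sum_{i=1}^Nw_if(\mathbf x_i)$ on $\mathbb P_t$ with $\mathbf x_i\in\mathbb S^2$, all $w_i>0$, and $w_1=\cdots=w_{N-E}$.

**Theorem 8.** *There are absolute constants $c,C>0$ and $t_0$ with the following property. For every $t\ge t_0$ there are integers*

$$N\le0.502\,t^2,\qquad E\le Ct^{3/2}\sqrt{\log t},$$

*and a positive rule of degree $t$ with $N$ nodes such that*

$$w_1=\cdots=w_{N-E}=\frac{4\pi}N\Big(1+O\big(\sqrt{(\log t)/t}\big)\Big).$$

*The nodes $\mathbf x_1,\dots,\mathbf x_{N-E}$ have mutual distances at least $c/t$. In addition, $I$ is an interior point of $\mathcal R_t(N,E)$ in the dual space of $\mathbb P_t$.*

*Proof.* Apply Lemma 7 with $\Lambda=I$, and list the regular nodes first. They have the common weight $(1-\delta^7)w$. They remain $c/t$-separated, since they move by at most $\delta^4$.

The number of seam nodes and added nodes is $E=O(nt)=O(t^{3/2}\sqrt{\log t})$. By Proposition 5,

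$$N=\frac{4\pi}w+O(nt)=\frac{a(1+2\rho)^2}\pi\,t^2+O(nt).$$

This proves the formula for the common weight. Together with (10), it also proves $N\le0.502t^2$ for large $t$.

Lemma 7 applies, with the same $N$ and $E$, to every $\Lambda$ in a neighbourhood of $I$. This proves the last assertion. □

If distinct nodes are required, coincident nodes can be merged. Since the regular nodes are distinct, this affects at most $E$ of them, and (2) still holds.

Finally, for rules with the stability in Theorem 8, the parameter count is a rigorous lower bound.

**Proposition 9.** *If $\mathcal R_t(N,E)$ has an interior point, then $2N+E+1\ge(t+1)^2$.*

*Proof.* The set $\mathcal R_t(N,E)$ is the image of a manifold of dimension at most $2N+E+1$ under a smooth map into a space of dimension $(t+1)^2$. If the first dimension is smaller than the second, the image has measure zero. □

Consequently, for $E=\lceil Ct^{3/2}\sqrt{\log t}\,\rceil$ with $C$ as in Theorem 8 and for large $t$, the least $N$ such that $I$ is an interior point of $\mathcal R_t(N,E)$ satisfies

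$$\big(0.5-o(1)\big)t^2\le N\le0.502\,t^2 .$$
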